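# Learning the Dependence Network of Multivariate Outcomes: Unknown Error Variances Cost Only a Constant Factor in Well-Conditioned Symmetric Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models for omics outcomes can describe the dependence among features by a simultaneous autoregression with a symmetric, zero-diagonal weight matrix. In applications, neither the pattern of this matrix nor the feature-specific error variances are known. We study the Gaussian model with $R$ features, assuming that the autoregression is stable and well conditioned and that the variances are bounded above and below. For every class of weight matrices, we show that not knowing the variances increases the minimax squared Frobenius risk by at most a constant factor, once the sample size is multiplied by a constant. Suppose also that the absolute row sums are bounded and that the nonzero weights have size at least $\kappa$. We give a polynomial-time procedure that recovers the network exactly from order $\kappa^{-2}\log R$ residual degrees of freedom, without incoherence conditions. This order is necessary even with known variances. When $R\to\infty$ and the degrees of freedom are of larger order, a refitted estimator of any linear contrast is asymptotically normal and attains the Cramér–Rao bound of the model with known edges. The procedure solves a saddle-point problem in which the observations receive complex weights.

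## 1. Introduction

High-throughput studies record many correlated features on each participant and regress all of them on a few exposures. Yang et al. (2024) modeled the correlation by letting each feature respond to the residuals of the others through symmetric weights, organized in interconnected communities. Their model has one error variance per feature. Their estimation theory, however, takes the communities as given, sets all the variances to one, and fixes the number of features. They close by suggesting a broader autoregressive framework for other covariance structures.

Earlier methods for such autoregressions fall into two classes. In the first, the weight matrix is known up to a few coefficients, and unknown variances can be accommodated (Kelejian and Prucha, 2010). In the second, the matrix itself is estimated. Exogenous covariates can identify it (de Paula et al., 2019), whereas the covariance matrix alone cannot without restrictions (Ver Hoef et al., 2018). Bhattacharjee and Jensen-Butler (2013) proposed symmetry as the identifying restriction.

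The closest high-dimensional result is that of Rayas et al. (2022). They recover a symmetric network of degree $d$ from order $d^2\log R$ observations, with a known error covariance and under incoherence and Hessian regularity conditions. Deka et al. (2020) allow unknown variances in power grids, but require structural conditions such as the absence of triangles.

Leaving both the network and the variances unknown raises two difficulties. The log-likelihood is no longer concave, and it has $R$ nuisance parameters. Moreover, each weight depends on the entire covariance matrix, so small biases at many features could accumulate in one estimated weight.

We make three contributions, all for stable, well-conditioned Gaussian models with bounded variances.

Firstly, we compare the minimax risks with known and unknown variances over an arbitrary class of weight matrices (Theorem 1). They agree up to constant factors in the risk and in the sample size, whatever the class and the dimension.

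Secondly, for networks with bounded absolute row sums and smallest weight $\kappa$, we obtain exact recovery in polynomial time at the optimal order $\kappa^{-2}\log R$ (Theorem 2). The graph may contain cliques, and the weights may have either sign.

Thirdly, at any larger order of sample size, we obtain efficient Wald inference for each linear contrast of these networks as $R\to\infty$ (Theorem 3). The number of parameters may be far larger than the number of participants.

Section 2 presents the model, the procedures and the theorems. Section 3 applies them to interconnected communities, and Section 4 is a discussion. The proofs are in the Supplementary Material at the end of the paper.

## 2. Methodology

### 2.1 A symmetric autoregressive regression model

Let $y_i\in\mathbb R^R$, $R\ge3$, be the outcomes and $x_i\in\mathbb R^p$ the fixed covariates of participant $i=1,\dots,n$. The model is
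$$
y_i=\mathfrak Bx_i+\Upsilon(y_i-\mathfrak Bx_i)+\epsilon_i,\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}N(0,D),\qquad D=\operatorname{diag}(\omega_1,\dots,\omega_R),
$$
where $\Upsilon$ is symmetric with zero diagonal. Its nonzero entries are the *edges* of the network. Put $K=I-\Upsilon$, and call the model *stable* if $K\succ0$.

Assume that the design has rank $p<n$, and let $m=n-p$. Projecting the data on an orthonormal basis of the residual space gives independent vectors
$$
e_1,\dots,e_m\sim N(0,\Sigma),\qquad \Sigma=\Sigma(K,D)=K^{-1}DK^{-1}.
$$

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. The largest absolute entry is $\|\cdot\|_{\max}$, the sum of the absolute entries is $\|\cdot\|_1$, and the largest absolute row or column sum is $\|\cdot\|_{\rm rc}$. Fix a known $M\ge2$.

**Condition 1.** $M^{-1}I\preceq K\preceq MI$, and $M^{-1}\le\omega_r\le M$ for all $r$.

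**Condition 2.** $\|K\|_{\rm rc}\le M$, and every nonzero entry of $\Upsilon$ has absolute value at least $\kappa\in(0,1]$.

Throughout, $C\ge1$ and $0<c\le1$ are constants that depend only on $M$ and may change from line to line. Both $C$ and $1/c$ are bounded by a fixed power of $M$.

### 2.2 Modeling dependence with unknown variances

**Proposition 1 (Identification).**

1. *Every positive definite matrix equals $\Sigma(K,D)$ for exactly one stable pair $(K,D)$.*
2. *If $(K,D)$ and $(K',D')$ satisfy Condition 1, then*
$$
c\,\|\Sigma(K,D)-\Sigma(K',D')\|_F\le\|K-K'\|_F+\|D-D'\|_F\le C\,\|\Sigma(K,D)-\Sigma(K',D')\|_F .
$$

The algebra in part 1 is known in another setting. The matrix $K$ minimizes $\operatorname{tr}(\Sigma^{-1}K^{-1})$ over positive definite matrices with unit diagonal, a program studied in differential privacy by Yuan et al. (2016) and Denisov et al. (2022). We give a short proof that also yields the dimension-free bound in part 2. Stability cannot be omitted: for a pair of features, the weights $\gamma$ and $1/\gamma$ produce the same covariance matrix after a change of variances.

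Let $\mathcal K$ be any nonempty set of symmetric matrices with unit diagonal and spectrum in $[M^{-1},M]$. It may encode communities, sparsity, a hierarchy, or any other structure. Define the minimax risk from $m$ vectors with known unit variances by
$$
\mathcal R_{\rm known}(m;\mathcal K)=\inf_{\widehat K}\ \sup_{K\in\mathcal K}\ \mathbb E_{K,I}\|\widehat K-K\|_F^2 .
$$
Define $\mathcal R_{\rm unknown}(m;\mathcal K)$ in the same way, with the supremum also taken over all $D$ allowed by Condition 1.

**Theorem 1 (The cost of unknown variances for an arbitrary structure).** *There is an integer $C$, depending only on $M$, such that for every $R$, every such class $\mathcal K$, and every $m\ge1$,*
$$
\mathcal R_{\rm known}(Cm;\mathcal K)\le\mathcal R_{\rm unknown}(Cm;\mathcal K)\le C\,\mathcal R_{\rm known}(m;\mathcal K).
$$
*This remains true if the independent centered vectors $e_i$ have different unknown variance matrices $D_i$, each satisfying Condition 1.*

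In the last case there are as many nuisance parameters as observed numbers. The estimator is built from pairwise tests, following Le Cam (1973) and Birgé (2006), and it need not be computable in polynomial time.

### 2.3 Estimating the dependence network

***A saddle-point formulation.*** For a symmetric matrix $H$ with zero diagonal, write $K_H=I+H$. When $K_H\succ0$,
$$
\operatorname{tr}(\Sigma^{-1}K_H^{-1})=\max_Y\ \{2\operatorname{tr}Y-\operatorname{tr}(Y^\top\Sigma YK_H)\}.
$$
Minimizing over $H$ gives the saddle point $z^*=(H^*,Y^*)=(-\Upsilon,KD^{-1})$. The expression in braces is affine in $\Sigma$, and both components of $z^*$ are as sparse as the network.

We allow $z=(H,Y)$ to be complex; $\top$ always denotes transposition without conjugation. Let $\Pi(A)$ be $(A+A^\top)/2$ with its diagonal set to zero. With $\varepsilon=(64M^{13})^{-1}$, define
$$
F(z;S)=\Big(\Pi\big(\varepsilon SYK_H-Y^\top SY\big),\ \ 2(SYK_H-I)\Big).
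$$
Then $F(z^*;\Sigma)=0$. At $\varepsilon=0$ these are the saddle-point equations, and the added term supplies curvature in $H$. We work on the compact convex set
$$
\mathcal Z=\big\{(H,Y):\ \operatorname{Re}K_H\succeq0,\ \ \|K_H\|_{\rm rc}\le2M,\ \ \|Y\|_{\rm rc}\le2M^2,\ \ \|\operatorname{Im}Y\|_{\rm rc}\le\varepsilon\big\}.
$$

***Complex weights.*** Define $w_1,\dots,w_m\in\mathbb C$ and a weighted covariance matrix by
$$
\prod_{i=1}^m(1+w_i\zeta)=\sum_{k=0}^m\frac{\zeta^k}{k!},\qquad \widehat S=\sum_{i=1}^mw_ie_ie_i^\top. \tag{1}
$$
These weights sum to one and have size $O(1/m)$, but their power sums of orders $2,\dots,m$ vanish. As a result, every polynomial in $\widehat S$ of degree at most $m$ is unbiased for the same polynomial in $\Sigma$. This prevents the accumulation of bias, even though we control the inverse Jacobian of $F$ only in the Frobenius norm.

Removing bias through complex randomness goes back to Stefanski (1989). The zeros of the truncated exponential were studied by Szegő (1924), and the power-sum identity is classical; see Phalak (2026) for a general form. Other high-order bias corrections are given by Zhou et al. (2021) and Chang and Kuchibhotla (2026).

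***The estimator.*** Put $\nu=\sqrt{(\log R)/m}$. Start from $z_0=(0,I)$. Given $z_t$, let $\mathcal A_t$ be the set of its entries of modulus at least $h$, and compute
$$
z_{t+1}=\operatorname*{argmin}_{z\in\mathcal Z}\Big\{\tfrac12\big\|z-z_t+\eta F(z_t;\widehat S)\big\|_F^2+\lambda\sum_{j\notin\mathcal A_t}|z_j|\Big\}. \tag{2}
$$
Large entries are left unpenalized, as in the multi-stage relaxation of Zhang (2013). After $T$ steps, write $z_T=(H,Y)$ and return
$$
\widehat\Upsilon_{rs}=-\operatorname{Re}(H_{rs})\,\mathbf 1\{|H_{rs}|\ge h\},\qquad \widehat\omega_r=1/\max(\operatorname{Re}Y_{rr},M^{-1}).
$$
The proof specifies $\eta$, $\lambda/\nu$ and $h/\nu$ as functions of $M$, and takes $T=\lceil C\log(Rm)\rceil$. The value of $\kappa$ is not needed.

**Theorem 2 (Exact recovery at the optimal sample size).**

1. *There is a constant $C_0$, bounded by a power of $M$, with the following property. Suppose Conditions 1 and 2 hold and $m\ge C_0\kappa^{-2}\log R$. With probability at least $1-R^{-2}$, the matrix $\widehat\Upsilon$ has exactly the edges and signs of $\Upsilon$, and*
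$$
\|\widehat\Upsilon-\Upsilon\|_{\max}+\|\widehat D-D\|_{\max}\le C\sqrt{\frac{\log R}{m}} .
$$
*The estimator is computable in time polynomial in $R$, $n$ and $M$.*
2. *Let $\kappa\le1/2$. Even if $\mathfrak B$ and $D$ are known, every estimator misidentifies the edge set with probability at least $1-(6n\kappa^2+\log2)/\log R$ in some model satisfying Conditions 1 and 2.*

### 2.4 Conducting inference about the dependence parameters

Let $\theta=(H,E)$ with $E$ diagonal. The true value is $\theta^*=(-\Upsilon,D^{-1})$. Up to a constant, the negative log-likelihood per residual vector is
$$
\tfrac12\operatorname{tr}(SK_HEK_H)-\log\det K_H-\tfrac12\log\det E,
$$
and its gradient is
$$
U(\theta;S)=\Big(\Pi(SK_HE-K_H^{-1}),\ \ \tfrac12\operatorname{diag}(K_HSK_H-E^{-1})\Big).
$$
Let $\mathcal I$ be the Fisher information per residual vector when the edge set is known and the variances are unknown.

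***Refitting.*** Let $\widehat\theta=(-\widehat\Upsilon,\widehat D^{-1})$, and let $\widehat P$ keep the entries in its support. Let $\mathcal B$ consist of the complex $\theta$ that vanish outside this support and satisfy $\|\theta-\widehat\theta\|_{\rm rc}\le c_*$. Starting from $\widehat\theta$, perform $\lceil C\log(Rm)\rceil$ steps of
$$
\theta\leftarrow\operatorname{Proj}_{\mathcal B}\big\{\theta-\eta_*\widehat PU(\theta;\widehat S)\big\}, \tag{3}
$$
where $c_*$ and $\eta_*$ are small constants depending on $M$. Do this for each of $R$ independent uniform permutations of the weights in (1). Let $\widetilde\theta$ be the average of the real parts of the results.

**Theorem 3 (Large-sample properties of $\widetilde\theta$).** *Consider a sequence of models satisfying Conditions 1 and 2, with $M$ fixed, $R\to\infty$ and $\kappa^2m/\log R\to\infty$. For every deterministic sequence of nonzero real parameter directions $a$ that vanish outside the support of $\theta^*$,*
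$$
\frac{\sqrt m\,\langle a,\widetilde\theta-\theta^*\rangle}{\langle a,\mathcal I^{-1}a\rangle^{1/2}}\ \longrightarrow\ N(0,1)
$$
*in distribution. The same holds when $\mathcal I$ is evaluated at $\widehat\theta$.*

Thus the usual Wald intervals are asymptotically valid and have the Cramér–Rao length. The contrast may involve a single edge or all of them.

## 3. Application to Interconnected Communities

In the model of Yang et al. (2024), $\Upsilon_{rs}=\gamma_{gg'}$ for distinct features $r,s$ in communities $g,g'$ of sizes $L_g,L_{g'}\ge2$. Singletons have zero rows. We now let the partition, the number of communities and all $R$ variances be unknown.

**Corollary 1 (Recovery of interconnected communities).** *Assume the hypotheses of Theorem 2(1), with $C_0$ large enough. Suppose that only singletons have zero rows, and that features $r,r'$ in different communities satisfy $\max_{s\ne r,r'}|\Upsilon_{rs}-\Upsilon_{r's}|\ge\kappa$. Then, with probability at least $1-R^{-2}$:*

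1. *The singletons, the communities and their nonzero interconnections are recovered in polynomial time.*
2. *The plug-in estimate of $\Sigma\otimes(\sum_ix_ix_i^\top)^{-1}$, the covariance matrix of the least-squares coefficients, has relative spectral error at most $C\nu/\kappa$.*

*Under the hypotheses of Theorem 3, the block average of the refitted weights is asymptotically normal about $\gamma_{gg'}$, with asymptotic variance of order $(mL_gL_{g'})^{-1}$.*

## 4. Discussion

Stable symmetric autoregressions represent every positive definite covariance matrix. Among well-conditioned Gaussian models, leaving their error variances unspecified costs only constant factors for Frobenius estimation. Under Condition 2, the same is true for exact recovery in polynomial time.

Several restrictions remain. Our constants are large powers of $M$, and we have not evaluated the procedures numerically. Strong correlation throughout a large community forces $M$ to grow with the size of that community. Theorems 1 and 2 still apply in that regime, but we do not claim that their dependence on $M$ is optimal. We also do not know whether the ordinary sample covariance matrix could replace $\widehat S$ in Theorem 2.

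---

# Supplementary Material

## A. DEFINITIONS

The inner product is $\langle A,B\rangle=\sum_{r,s}A_{rs}\overline{B_{rs}}$. For a pair of matrices, inner products and entrywise norms run over the entries of both components, and $\|\cdot\|_{\rm rc}$ is the larger of the two values. Note that $\|A\|_{\rm op}\le\|A\|_{\rm rc}$, and that Condition 1 gives $M^{-3}I\preceq\Sigma\preceq M^3I$.

Put $N=\widehat S-\Sigma$. Call a matrix *sparse* if it vanishes outside the support of $K$. Let $d$ be the largest number of nonzero entries in a row of $K$, so that $d\le M/\kappa$ under Condition 2.

Let $f$ be a homogeneous polynomial of degree $k$ in a matrix variable $X$, with values in a complex Euclidean space. Define $|f|_\otimes$ as the least operator norm of a linear map $L$ with $f(X)=L(X^{\otimes k})$, where tensor products carry the Euclidean norm. For scalar $f$, this is the least Euclidean norm of a coefficient array.

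## B. PROPERTIES OF THE COMPLEX WEIGHTS

**Lemma 1.** *We have $\sum_iw_i=1$, $\sum_iw_i^k=0$ for $2\le k\le m$, and $|w_i|\le4/m$.*

*Proof.* Taking logarithms in (1) gives
$$
\sum_{k\ge1}\frac{(-1)^{k-1}}k\zeta^k\sum_iw_i^k=\zeta+O(\zeta^{m+1}),
$$
which proves the identities. If $|\zeta|\le m/4$, then
$$
\Big|\sum_{k>m}\zeta^k/k!\Big|\le4^{-m}e^m<e^{-m/4}\le|e^\zeta|,
$$
because $e^{5/4}<4$. Hence the zeros $-1/w_i$ of the truncated series lie outside this disc. ∎

**Lemma 2 (A dimension-free moment bound).** *Let $\mathcal T$ be a symmetric set of index pairs with at most $\tau\ge1$ pairs in each row. Let $f$ be a scalar homogeneous polynomial of degree $k\ge1$ in the entries indexed by $\mathcal T$, with $|f|_\otimes\le1$. If $q\ge1$ is an integer and $\delta=kq/m\le1$, then*
$$
\big(\mathbb E|f(N)|^{2q}\big)^{1/(2q)}\le(30\|\Sigma\|_{\rm op})^k\,\delta^{k/2}\max(1,\delta\tau)^{(k-1)/2}.
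$$

*Proof.* Put $\ell=kq$ and $\sigma=\|\Sigma\|_{\rm op}$. Expand $|f(N)|^{2q}$ as a product of $q$ copies of $f(N)$ and $q$ copies of its conjugate. Each term has $\ell$ plain factors
$$
N_{rs}=\sum_iw_i(e_{ir}e_{is}-\Sigma_{rs})
$$
and $\ell$ conjugated ones. Each factor has two index slots.

By Isserlis's formula, the expectation is a sum over pairings of the $4\ell$ slots in which no factor is linked to itself. Each of the $2\ell$ links contributes an entry of $\Sigma$ and forces two observation indices $i$ to agree. The links arrange the factors into $j\le\ell$ cycles of length at least two.

*The sum over observations.* A cycle with $a$ plain and $b$ conjugated factors contributes $\sum_iw_i^a\bar w_i^b$. Since $a,b\le m$, Lemma 1 makes this zero when $a=0$ or $b=0$. We may therefore assume that every cycle contains both kinds of factor. The product over the cycles has modulus at most $4^{2\ell}m^{j-2\ell}$.

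*The sum over features.* Call a link *internal* if it joins two factors in the same copy of $f$ or $\bar f$. No cycle lies within one copy, so the internal links form paths, and each copy has at most $k-1$ of them. Each cycle also has at least two links that are not internal. The number $g$ of internal links therefore satisfies
$$
g\le2\min(\ell-q,\ \ell-j).
$$

Consider an internal path with $b$ links. Summing over its linked indices defines a linear map from $(\mathbb C^{\mathcal T})^{\otimes(b+1)}$ to arrays indexed by the two end slots. Different outputs use disjoint input coordinates. For one output, sum the squared coefficients along the path. Each step costs $\tau$ for the other index of a factor, and then $\sum_s\Sigma_{rs}^2\le\sigma^2$ for the link. So this map has norm at most $(\sigma\sqrt\tau)^b$. Distinct paths act on different tensor factors, and their norms multiply.

All remaining links join different copies. Absorb each of their matrices $\Sigma$ into one of the two arrays it joins, at a cost of $\sigma$. Then merge the arrays two at a time, summing over all shared indices. Each merge is a matrix product, for which the Frobenius norm is submultiplicative. The sum over features is thus at most $\sigma^{2\ell}\tau^{g/2}$ in modulus.

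*The number of pairings.* The sum of $x^{\#\text{cycles}}$ over all pairings is the $2\ell$-th moment of a $\chi^2_x$ variable, namely $\prod_{i=0}^{2\ell-1}(x+2i)$. Taking $x=\ell$ shows that at most $25^\ell\ell^{2\ell-j}$ pairings have $j$ cycles.

Combining the three bounds and using $\delta\le1$, we obtain
$$
\mathbb E|f(N)|^{2q}\le(400\sigma^2\delta)^\ell\sum_{j=1}^\ell\delta^{\ell-j}\tau^{\min(\ell-q,\,\ell-j)}\le(800\sigma^2\delta)^\ell\max(1,\delta\tau)^{\ell-q}.
$$
Taking the $2q$-th root completes the proof. ∎

## C. PROPERTIES OF THE ESTIMATING EQUATIONS

Conditions 1 and 2 are assumed in this section.

**Lemma 3 (Products).**

1. *If $f$ and $g$ are matrix-valued homogeneous polynomials and one of them takes sparse values, then $|fg|_\otimes\le\sqrt d\,|f|_\otimes|g|_\otimes$.*
2. *If $W$ is the product of $A$, $B$ and $X$ in any order, then*
$$
|\operatorname{tr}(NW)|\le\|N\|_{\max}\|X\|_{\rm rc}\|A\|_1\|B\|_{\rm rc}.
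$$
*When $A$ and $B$ are sparse, $\|A\|_1\|B\|_{\rm rc}$ may be replaced by $d\|A\|_F\|B\|_F$.*

*Proof.* For part 1, consider the linear map $A\otimes B\mapsto AB$ with one factor sparse. Each output is a sum of at most $d$ input coordinates, and different outputs use disjoint coordinates. Its norm is therefore at most $\sqrt d$.

For part 2, use $|\operatorname{tr}(NW)|\le\|N\|_{\max}\|W\|_1$. Bound $\|W\|_1$ by the product of the three matrices of absolute values, placed between $\mathbf 1^\top$ and $\mathbf 1$. Summing rows and columns from the two ends gives the first bound. The vector of absolute row sums of a sparse $A$ has Euclidean norm at most $\sqrt d\|A\|_F$, and so does the vector of column sums. Cauchy–Schwarz gives the second bound. ∎

**Lemma 4 (Curvature).** *Let $\mu=\varepsilon/(4M)$ and $L=16M^5$. If $\|z^\circ-z^*\|_{\rm rc}\le\varepsilon$, then $z^\circ\in\mathcal Z$, and for every $z\in\mathcal Z$,*
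$$
\operatorname{Re}\langle F(z;\Sigma)-F(z^\circ;\Sigma),z-z^\circ\rangle\ge\mu\|z-z^\circ\|_F^2,\qquad \|F(z;\Sigma)-F(z^\circ;\Sigma)\|_F\le L\|z-z^\circ\|_F .
$$

*Proof.* Membership follows from $\|Y^*\|_{\rm rc}\le M^2$ and $\operatorname{Re}K_{H^\circ}\succeq I/(2M)$. Write $z-z^\circ=(\Delta,V)$, and put $K_0=(K_H+K_{H^\circ})/2$ and $Y_0=(Y+Y^\circ)/2$. Then
$$
YK_H-Y^\circ K_{H^\circ}=VK_0+Y_0\Delta=VK_H+Y^\circ\Delta,
$$
$$
Y^\top\Sigma Y-Y^{\circ\top}\Sigma Y^\circ=V^\top\Sigma Y_0+Y_0^\top\Sigma V .
$$
These identities give the Lipschitz bound. Since $\Delta$ is symmetric with zero diagonal, they also show that the real inner product equals
$$
2\operatorname{Re}\langle\Sigma VK_0,V\rangle+2\operatorname{Re}\langle\Sigma(Y_0-\overline{Y_0})\Delta,V\rangle+\varepsilon\operatorname{Re}\langle\Sigma VK_H+\Sigma Y^\circ\Delta,\Delta\rangle .
$$

The matrix $\overline V^\top\Sigma V$ is Hermitian positive semidefinite, $\operatorname{Im}K_0$ is real symmetric, and $2\operatorname{Re}K_0\succeq I/(2M)$. Hence the first term is at least $\|V\|_F^2/(2M^4)$. The second is at least $-4M^3\varepsilon\|V\|_F\|\Delta\|_F$. Since $\Sigma Y^*=K^{-1}\succeq I/M$ and $M^3\varepsilon\le1/(2M)$, the third is at least
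$$
\frac{\varepsilon}{2M}\|\Delta\|_F^2-2M^4\varepsilon\|V\|_F\|\Delta\|_F .
$$
The two negative terms total at most
$$
4M^4\varepsilon\|V\|_F\|\Delta\|_F\le\frac{\varepsilon}{4M}\|\Delta\|_F^2+16M^9\varepsilon\|V\|_F^2 .
$$
As $16M^9\varepsilon=1/(4M^4)$, the lower bound follows. ∎

The next lemma treats both systems of equations. Let $(\Psi,\xi^*)$ be either $(F,z^*)$ or $(U,\theta^*)$. Let $P$ keep the entries in the support of $\xi^*$. Let $J$ be the derivative of $P\Psi(\cdot;\Sigma)$ at $\xi^*$, restricted to the range of $P$.

In both cases $\|J^{-1}\|_{\rm op}\le C$. For $F$, let $z$ tend to $z^\circ=z^*$ in Lemma 4. For $U$, we have $J=\mathcal I$ and
$$
\langle a,\mathcal Ia\rangle=\tfrac12\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F^2,
$$
where $\dot\Sigma$ is the derivative of $\Sigma$ in the real direction $a$. Differentiating Proposition 1(2), with $2M$ in place of $M$, gives $cI\preceq\mathcal I\preceq CI$.

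**Lemma 5 (An approximate root near the truth).** *Suppose $d\nu\le c$ for a small enough $c$, and let $k_0=\lceil\log R\rceil$. There are random $u_1,\dots,u_{k_0}$ in the range of $P$, with $u_1=-J^{-1}P\Psi(\xi^*;\widehat S)$, such that the following hold for $\xi^\circ=\xi^*+\sum_ku_k$.*

1. *With probability at least $1-R^{-2}$,*
$$
\|N\|_{\max}\le C\nu,\qquad\|\xi^\circ-\xi^*\|_{\max}\le C\nu,\qquad\|P\Psi(\xi^\circ;\widehat S)\|_F\le\nu/R,
$$
*and, when $\Psi=F$, also $\|F(\xi^\circ;\widehat S)\|_{\max}\le C\nu$.*
2. *For every fixed $a$ with $\|a\|_F=1$, we have $\mathbb E\big|\sum_{k\ge2}\langle u_k,a\rangle\big|\le Cd/m$.*

*Proof.* *Step 1: a formal solution.* Let $\mathcal T$ be the set of pairs at distance at most three in the network. It has at most $d^3$ pairs per row. For $u$ in the range of $P$, the expression $P\Psi(\xi^*+u;\Sigma+N)$ involves only the entries of $N$ in $\mathcal T$. In this step we regard those entries as variables.

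Expand $\Psi(\xi^*+u;\Sigma+N)$ in $u$ and $N$, using Neumann series for the inverses in $U$. There is no constant term. Up to an application of $\Pi$ or $\operatorname{diag}$, each term is a product of fixed matrices, at most one $N$, and $j$ components of $u$ or their transposes. For each $j$, the products of the spectral norms of the fixed matrices sum to at most $C^{j+1}$.

Solve $P\Psi(\xi^*+u;\Sigma+N)=0$ as a formal series $u=\sum_{k\ge1}u_k$, with $u_k$ homogeneous of degree $k$ in $N$. The equation in degree $k$ expresses $Ju_k$ through $N$ and $u_1,\dots,u_{k-1}$, so it determines $u_k$.

Put $a_k=d^{-(k-1)/2}|u_k|_\otimes$. Build each product outward from its factor $N$, or from any variable factor if it has none. Every factor attached is then fixed or sparse. By Lemma 3(1), a product with $l$ variable factors of degrees $k_1,\dots,k_l$ summing to $k$ carries the power
$$
d^{(l-1)/2}\prod_id^{(k_i-1)/2}=d^{(k-1)/2}.
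$$
Consequently $g_k=\sum_{i\le k}a_it^i$ satisfies $g_0=0$ and, for some constant $C_1$,
$$
g_k\le C_1\Big\{t\sum_{j\ge0}(C_1g_{k-1})^j+\sum_{j\ge2}(C_1g_{k-1})^j\Big\}.
$$
For $t=1/(16C_1^4)$, induction gives $g_k\le1/(4C_1^3)$. Therefore
$$
|u_k|_\otimes\le C^kd^{(k-1)/2}. \tag{4}
$$
When $\Psi=F$, the same product bounds show that (4) also holds, with a larger $C$, for the homogeneous components $F_1,\dots,F_{2k_0}$ of $F(\xi^\circ;\Sigma)$.

*Step 2: probability bounds.* Let $f$ be a scalar polynomial in the entries in $\mathcal T$ that satisfies (4). If $d^2\delta\le1$, then $d\delta\max(1,\delta d^3)\le d^2\delta$. Lemma 2 thus gives
$$
\big(\mathbb E|f(N)|^{2q}\big)^{1/(2q)}\le d^{-1}\big(Cd\sqrt{kq/m}\big)^k\qquad\text{whenever }d^2kq\le m. \tag{5}
$$
With $k=1$, this also holds for each entry of $N$, whether or not it is in $\mathcal T$.

Take $q=1$ and $f=\langle u_k,a\rangle$. For $2\le k\le k_0$, the right side of (5) is at most $C(dk/m)2^{-k}$. Summing over $k$ proves part 2.

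For $k\le2k_0$, take $q=\lceil k_0/k\rceil$, so that $\log R\le kq\le6\log R$. By Markov's inequality there is $\vartheta=Cd\nu$ such that
$$
\Pr\big(|f(N)|>\vartheta^k/d\big)\le e^{-8kq}\le R^{-8}.
$$
Apply this to all entries of $N$, of the $u_k$, and of the $F_k$. There are at most $7R^3$ of them. With probability at least $1-R^{-2}$,
$$
\|N\|_{\max}\le\vartheta/d,\qquad\|u_k\|_{\max}\le\vartheta^k/d,\qquad\|F_k\|_{\max}\le\vartheta^k/d .
$$
Summing geometric series bounds $\|\xi^\circ-\xi^*\|_{\max}$ and $\|F(\xi^\circ;\Sigma)\|_{\max}$ by $C\nu$. Since $\|\xi^\circ\|_{\rm rc}\le C$, replacing $\Sigma$ by $\widehat S$ changes each entry of $F$ by at most $C\nu$.

*Step 3: the residual.* On the same event, consider
$$
\varphi(\zeta)=P\Psi\Big(\xi^*+\sum_{k\le k_0}\zeta^ku_k;\ \Sigma+\zeta N\Big),\qquad|\zeta|\le(4M\vartheta)^{-1}.
$$
We have $\|u_k\|_{\rm rc}\le\vartheta^k$. So on this disc the perturbation of $\xi^*$ has rc-norm at most $1/(2M)$, and $\|\zeta N\|_{\max}\le1$. Thus $\varphi$ is holomorphic with entries bounded by $C$. By construction, it vanishes to order $k_0+1$ at zero. The Schwarz lemma and $d\le R$ give
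$$
\|\varphi(1)\|_F\le CR(4M\vartheta)^{k_0+1}\le C_2R^2\nu(4M\vartheta)^{k_0}.
$$
This is at most $\nu/R$ once $4M\vartheta\le e^{-3}/C_2$. ∎

## D. PROOFS

### Proof of Proposition 1

Let $\Omega=\Sigma^{-1}$. The positive definite matrices with unit diagonal form a bounded set, and $\operatorname{tr}(\Omega K^{-1})\to\infty$ as $K$ approaches a singular matrix. So a minimizer $K$ exists. Differentiating in the off-diagonal entries shows that $K^{-1}\Omega K^{-1}$ is diagonal. Calling this matrix $D^{-1}$ gives $\Sigma=\Sigma(K,D)$.

Now take two stable pairs with precision matrices $\Omega$ and $\Omega'$, and put $\Delta=K'-K$. We have $KK'^{-1}K=K-\Delta+\Delta K'^{-1}\Delta$ and $\operatorname{tr}(D^{-1}\Delta)=0$. Hence
$$
\operatorname{tr}\{\Omega(K'^{-1}-K^{-1})\}=\operatorname{tr}(D^{-1}\Delta K'^{-1}\Delta).
$$
Adding the same identity with the two pairs exchanged gives
$$
\langle\Omega-\Omega',\,K'^{-1}-K^{-1}\rangle=\operatorname{tr}(D^{-1}\Delta K'^{-1}\Delta)+\operatorname{tr}(D'^{-1}\Delta K^{-1}\Delta). \tag{6}
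$$
If $\Omega=\Omega'$, then $\Delta=0$, and $D=K\Sigma K=D'$. This proves part 1.

Under Condition 1, the right side of (6) is at least $2M^{-2}\|\Delta\|_F^2$. The left side is at most $M^6\|\Sigma-\Sigma'\|_F\cdot M^2\|\Delta\|_F$. Therefore $\|\Delta\|_F\le M^{10}\|\Sigma-\Sigma'\|_F$. The remaining inequalities follow from $D=K\Sigma K$ and $\Sigma=K^{-1}DK^{-1}$, by changing one factor at a time. ∎

### Proof of Theorem 1

The first inequality is immediate. Let $\varrho=\mathcal R_{\rm known}(m;\mathcal K)$. The Kullback–Leibler divergence between centered Gaussian laws is at most $\frac12\langle\Sigma-\Sigma',\Omega'-\Omega\rangle$. So for two elements of $\mathcal K$ at Frobenius distance $t$, the divergence between their known-variance samples is at most $C_1mt^2$. The two-point bound and the Bretagnolle–Huber inequality give
$$
t^2\exp(-C_1mt^2)\le16\varrho. \tag{7}
$$
If $\varrho=0$, the class is a single point. Assume $\varrho>0$.

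*Step 1: a small known-variance risk limits the size of a net.* Let $\mathcal N$ be a maximal $s$-separated subset of $\mathcal K$, where $s^2=32\varrho$. Take an estimator with maximal known-variance risk at most $2\varrho$, and round it to the nearest point of $\mathcal N$. By Markov's inequality, it identifies each point of $\mathcal N$ with probability at least $3/4$.

Fix $K_0\in\mathcal N$, and let $t_1\le t_2\le\cdots$ be its distances to the other points. Pinsker's inequality gives $C_1mt_j^2\ge1/2$. Fano's inequality, applied to $K_0$ and its $j$ nearest points, gives $\frac34\log(j+1)\le C_1mt_j^2+\log2$. Together these imply
$$
\log(j+1)\le4C_1mt_j^2. \tag{8}
$$

*Step 2: tests that do not use the variances.* Let $\mathcal C(K)$ be the set of all $\Sigma(K,D)$ with $D$ allowed by Condition 1. It is compact and convex, because $\Sigma(K,D)$ is linear in $D$.

For each pair $K',K''\in\mathcal N$, at distance $t$, fix closest points $\Sigma'\in\mathcal C(K')$ and $\Sigma''\in\mathcal C(K'')$. Proposition 1 gives $\|\Sigma'-\Sigma''\|_F\ge4c_1t$. Their perpendicular bisector therefore separates the two sets with margin $2c_1t$ on each side. Its unit normal $Q=(\Sigma'-\Sigma'')/\|\Sigma'-\Sigma''\|_F$ satisfies $\|Q\|_{\rm op}\le C/t$.

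Given $m'$ vectors, let $S=m'^{-1}\sum_ie_ie_i^\top$. Say that $K'$ *beats* $K''$ if $S$ lies on the side of $\mathcal C(K')$; ties have probability zero.

Let $K$ be the true matrix, and choose $K_0\in\mathcal N$ within distance $s$ of it. Even when the $D_i$ differ, $\mathbb ES\in\mathcal C(K)$ by convexity. Hence $\mathbb ES$ is within distance $Cs$ of $\mathcal C(K_0)$. For a large enough $C_2$, a point at distance $t\ge C_2s$ from $K_0$ can beat $K_0$ only if $\langle Q,S-\mathbb ES\rangle\ge c_1t$. By Bernstein's inequality for Gaussian quadratic forms, this has probability at most
$$
\exp\{-cm'\min(t^2,\ t/\|Q\|_{\rm op})\}\le\exp(-c_2m't^2).
$$

*Step 3: the estimator.* For $K'\in\mathcal N$, let $Z(K')$ be the largest distance from $K'$ to a point that beats it, or zero if there is none. Let $\widehat K$ minimize $Z$. Of two distinct points, one beats the other, so $\|\widehat K-K_0\|_F\le Z(K_0)$. If $c_2m'\ge9C_1m$, then (7) and (8) give
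$$
\mathbb EZ(K_0)^2\le C_2^2s^2+\sum_jt_j^2e^{-9C_1mt_j^2}\le C_2^2s^2+16\varrho\sum_{j\ge1}(j+1)^{-2}\le C\varrho .
$$
Since $\|K_0-K\|_F^2\le32\varrho$, the theorem follows. ∎

### Proof of Theorem 2

*Part 1.* The sample-size condition gives $\nu\le\kappa/\sqrt{C_0}$ and $d\nu\le M/\sqrt{C_0}$. We choose $C_0$ last. Work on the event of Lemma 5(1) with $\Psi=F$, and write $z^\circ=\xi^\circ$. Then $\|z^\circ-z^*\|_{\rm rc}\le Cd\nu\le\varepsilon$, so Lemma 4 applies.

Let $\mathcal A$ be the support of $z^*$, and let $P^\perp=I-P$. The entries of $z^*$ on $\mathcal A$ have modulus at least $\kappa/M$. For large $C_0$, those of $z^\circ$ therefore have modulus at least $2h$.

Put $v=z_t-z^\circ$ and $v'=z_{t+1}-z^\circ$. The optimality condition in (2), tested against $z^\circ\in\mathcal Z$, gives
$$
\|v'\|_F^2\le\operatorname{Re}\langle v-\eta F(z_t;\widehat S),v'\rangle+\lambda\sum_{j\notin\mathcal A_t}\big(|z^\circ_j|-|z_{t+1,j}|\big). \tag{9}
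$$
Every $j$ in the symmetric difference $\mathcal A\triangle\mathcal A_t$ has $|v_j|\ge h$. So this set has at most $\|v\|_F^2/h^2$ elements, and the sum in (9) is at most
$$
\sum_{j\in\mathcal A\triangle\mathcal A_t}|v'_j|-\|P^\perp v'\|_1\le h^{-1}\|v\|_F\|v'\|_F-\|P^\perp v'\|_1 .
$$

Let $W(z)=F(z;\widehat S)-F(z;\Sigma)$, and decompose
$$
F(z_t;\widehat S)=\{F(z_t;\Sigma)-F(z^\circ;\Sigma)\}+F(z^\circ;\widehat S)+\{W(z_t)-W(z^\circ)\}.
$$
Set $\eta=\mu/L^2$ and $b=\mu^2/(2L^2)$. For the first term, Lemma 4 gives
$$
\|v-\eta\{F(z_t;\Sigma)-F(z^\circ;\Sigma)\}\|_F\le(1-b)\|v\|_F .
$$
For the second, Lemma 5 gives
$$
|\langle F(z^\circ;\widehat S),v'\rangle|\le(\nu/R)\|v'\|_F+C\nu\|P^\perp v'\|_1 .
$$
For the third, $W$ is quadratic, so its increment equals its derivative at the midpoint applied to $v$. The inner product with $v'$ is then a sum of traces of the form in Lemma 3(2), with one factor from each of $v$, $v'$ and the midpoint. All of these have rc-norm at most $C$. Splitting $(v,v')$ into $(v,P^\perp v')$, $(P^\perp v,Pv')$ and $(Pv,Pv')$ gives
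$$
|\langle W(z_t)-W(z^\circ),v'\rangle|\le C\nu\big(\|P^\perp v'\|_1+\|P^\perp v\|_1+d\|v\|_F\|v'\|_F\big).
$$

Substitute these bounds in (9). For a constant $C_*$ that does not depend on $\lambda$, $h$ or $C_0$,
$$
\|v'\|_F^2+(\lambda-C_*\nu)\|P^\perp v'\|_1\le\Big(1-b+\frac\lambda h+C_*d\nu\Big)\|v\|_F\|v'\|_F+\frac\nu R\|v'\|_F+C_*\nu\|P^\perp v\|_1 .
$$
Choose $\lambda=3C_*\nu$ and $h=4\lambda/b$. Then take $C_0$ large enough that also $C_*d\nu\le b/4$. Define
$$
\Phi_t=\tfrac12\|z_t-z^\circ\|_F^2+2C_*\nu\|P^\perp(z_t-z^\circ)\|_1 .
$$
Using $2\|v\|_F\|v'\|_F\le\|v\|_F^2+\|v'\|_F^2$ and $(\nu/R)\|v'\|_F\le(b/4)\|v'\|_F^2+\nu^2/(bR^2)$, we obtain
$$
\Phi_{t+1}\le(1-b/2)\Phi_t+\nu^2/(bR^2). \tag{10}
$$

Since $\Phi_0\le CR$, after $T=\lceil C\log(Rm)\rceil$ steps we have $\|z_T-z^\circ\|_F\le3\nu/(bR)<h$. Hence $\mathcal A_T=\mathcal A$ and $\|z_T-z^*\|_{\max}\le C\nu$. The error bounds follow because $H^*=-\Upsilon$ and $Y^*_{rr}=1/\omega_r$. The signs are correct because $C\nu<\kappa$.

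Each step (2) is a strongly convex program in $O(R^2)$ real variables with semidefinite and second-order cone constraints. Its feasible set is bounded and contains a ball of inverse-polynomial radius around $z_0$. The ellipsoid method therefore returns a feasible point within any prescribed inverse-polynomial distance of the solution in polynomial time. The weights can be computed to the required precision by polynomial root finding. These errors add an arbitrarily small inverse-polynomial term to (10), which does not affect the conclusion.

*Part 2.* Take $\mathfrak B=0$ and $D=I$, and consider the $\binom R2\ge R$ networks with a single edge of weight $\kappa$. They satisfy both conditions. For each of them, the divergence of one observation from $N(0,I)$ is
$$
\frac{1+\kappa^2}{(1-\kappa^2)^2}-1+\log(1-\kappa^2)\le6\kappa^2 .
$$
Fano's inequality gives the stated bound. ∎

### Proof of Theorem 3

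Normalize $\|a\|_F=1$, and note that $d\nu\to0$. Each permuted version of $\widehat S$ has the law of $\widehat S$. With probability at least $1-(R+1)R^{-2}$, the conclusion of Theorem 2 holds, and Lemma 5(1) holds with $\Psi=U$ for all $R$ permutations. Work on this event, so that $\widehat P=P$, and fix one permutation.

Both $\widehat\theta$ and the approximate root $\theta^\circ=\xi^\circ$ are within $Cd\nu$ of $\theta^*$ in rc-norm. Thus $\theta^\circ\in\mathcal B$ for large $R$. On $\mathcal B$, the derivative of $PU(\cdot;\Sigma)$ differs from $\mathcal I$ by at most $C(c_*+d\nu)$ in operator norm. Replacing $\Sigma$ by $\widehat S$ adds at most $Cd\nu$, by Lemma 3(2).

Since $cI\preceq\mathcal I\preceq CI$, small enough $c_*$ and $\eta_*$ make the map inside the projection in (3) Lipschitz on $\mathcal B$ with constant $1-c$. The projection is nonexpansive, so the iterates satisfy
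$$
\|\theta_{t+1}-\theta^\circ\|_F\le(1-c)\|\theta_t-\theta^\circ\|_F+\nu/R .
$$
The last iterate is therefore within $C\nu/R$ of $\theta^\circ$.

Let $\psi_i=-\langle a,\mathcal I^{-1}PU(\theta^*;e_ie_i^\top)\rangle$. Let $\widetilde w_i$ be the average real part of the $R$ weights assigned to $e_i$. Averaging over the permutations and applying Lemma 5(2) gives
$$
\langle a,\widetilde\theta-\theta^*\rangle=\sum_i\widetilde w_i\psi_i+O_P(d/m+\nu/R)=\sum_i\widetilde w_i\psi_i+o_P(m^{-1/2}).
$$

The $\psi_i$ are i.i.d. centered Gaussian quadratic forms with variance $\sigma^2=\langle a,\mathcal I^{-1}a\rangle\in[c,C]$ and fourth moment at most $15\sigma^4$. The $\widetilde w_i$ are independent of the data. By Lemma 1, they have mean $1/m$ and variance at most $16/(Rm^2)$. Consequently,
$$
\mathbb E\Big\{\sum_i(\widetilde w_i-1/m)\psi_i\Big\}^2\le\frac{16\sigma^2}{Rm}=o(1/m).
$$
Lyapunov's central limit theorem for $m^{-1}\sum_i\psi_i$ proves the first assertion.

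Finally, $\widehat\theta$ is within $Cd\nu$ of $\theta^*$ in spectral norm. So the information at $\widehat\theta$ differs from $\mathcal I$ by at most $Cd\nu\to0$ in operator norm. Slutsky's theorem gives the second assertion. ∎

### Proof of Corollary 1

On the event of Theorem 2, the singletons are the zero rows of $\widehat\Upsilon$. For two other features, $\max_{s\ne r,r'}|\widehat\Upsilon_{rs}-\widehat\Upsilon_{r's}|$ is at most $2C\nu$ if they share a community. Otherwise it is at least $\kappa-2C\nu>2C\nu$. Thresholding at $2C\nu$ recovers the partition, and the recovered edges give the interconnections.

The errors in $\widehat\Upsilon$ and $\widehat D$ are sparse, so their spectral norms are at most $Cd\nu\le C\nu/\kappa$. The same bound follows for the relative error in $\Sigma$, and the Kronecker factor does not change a relative error.

The last assertion is Theorem 3 applied to the block average, whose coefficient matrix has squared Frobenius norm of order $(L_gL_{g'})^{-1}$. ∎
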